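# A Short Proof that Maximizing the Parsing Performance of Weakly Non-Terminally Separated Grammars is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque and Infante-Lopez showed that it is NP-Hard to find the best score W, hits minus misses, that an Unambiguous Weakly Non-Terminally Separated (UWNTS) grammar can reach on a given treebank. We give a short, self-contained proof. A single formula turns an arbitrary graph into a treebank over two letters whose best score is the independence number of the graph. A second reduction of the same kind covers the recall, the F₁ measure and the strongly compatible subclass of these grammars.

## 1 Introduction

An unsupervised parser is usually judged by how well its brackets agree with those of a gold treebank. When the parser is confined to a class of grammars, the best score within that class limits what any learning algorithm can obtain. Luque and Infante-Lopez [9,10] studied this limit for Unambiguous Non-Terminally Separated grammars, whose learnability had been established by Clark [3], and for the larger class of UWNTS grammars. They introduced the score W and proved that maximizing it over UWNTS grammars is NP-Hard [10, Theorem 3].

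Their proof, the only earlier one we know, has several stages. It relies on a characterization of all the bracketings that UWNTS grammars can produce, which turns the problem into a weighted independent set problem. It then starts from Poljak's hardness theorem for 2-subdivision graphs [11], and encodes original nodes and subdivision nodes by different kinds of strings. Finally, it adds symbols and sentences to correct the resulting weights.

In this paper we reduce directly from independent sets in arbitrary graphs. Node v becomes the string $ab^va$. Any two of these strings overlap, so no edge needs to be subdivided. Each edge is written once in each direction, so its hits and misses cancel and no weight needs to be corrected. About grammars we need only two elementary facts, which we prove from the definition.

The shape of our strings is borrowed from data compression. The strings #v# for nodes and #u#v# for edges appear in the vertex cover reduction for the smallest grammar problem by Charikar et al. [2], which builds on Storer and Szymanski [12]; see also [1]. The idea of representing edges by overlapping constituents, each of net weight one, is from [10]. What we add is the symmetric bracketing that produces these weights automatically.

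The main proof consists of Lemmas 1 and 2 and Sect. 4.1. Three related problems are stated to be NP-Hard in [10], with the proofs omitted as analogous. Section 4.2 treats all three at once, together with the maximization of the F₁.

## 2 Notation and Definitions

An occurrence of a string in a sentence is *proper* if it is not the whole sentence. The *brackets* of a parse tree are the proper occurrences of length at least two that are spanned by a node. Brackets of one tree never *cross*: they are nested or disjoint. A *treebank* $(S,B)$ is a finite set of sentences $S$, together with the brackets $B$ of one tree for each sentence. These are the *gold* brackets, and we display them with parentheses.

**Definition 1 ([10]).** A context-free grammar $G$ with start symbol $Z$ is *UWNTS* if it is unambiguous, $Z$ occurs on no right-hand side, and

$$X \overset{*}{\Rightarrow} \alpha\beta\gamma \ \text{ and } \ Y \overset{*}{\Rightarrow} \beta \quad\text{imply}\quad X \overset{*}{\Rightarrow} \alpha Y\gamma \tag{1}$$

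for all non-terminals $X,Y$ with $Y\ne Z$ and all strings $\alpha,\beta,\gamma$ of terminals and non-terminals.

We say that $G$ *brackets* an occurrence in a sentence of $L(G)$ if it is a bracket of the unique parse tree of that sentence. The first lemma below is observed in [10], and the second is an easy case of the characterization given there. We prove both.

**Lemma 1.** *If a UWNTS grammar brackets one occurrence of a string $r$, then it brackets every proper occurrence of $r$ in its sentences.*

*Proof.* The node spanning the bracketed occurrence is not the root, so $Y\overset{*}{\Rightarrow}r$ for some $Y\ne Z$. For any sentence $xry$, condition (1) gives $Z\overset{*}{\Rightarrow}xYy\overset{*}{\Rightarrow}xry$. Hence the unique parse tree of $xry$ has a node spanning this occurrence of $r$. □

**Lemma 2.** *Let $S$ be a finite set of sentences, and let $C$ be a set of substrings of them, each of length at least two and none in $S$. Suppose that each sentence contains, in total, at most one occurrence of a member of $C$. Then some UWNTS grammar $G_C$ with $L(G_C)=S$ brackets exactly these occurrences.*

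*Proof.* Take a rule $X_r\to r$ for each $r\in C$. For each $s\in S$ take a rule $Z\to s'$, where $s'$ is $s$ with its occurrence of some $r\in C$, if it has one, replaced by $X_r$. The rule $Z\to s'$ starts exactly one parse tree, whose yield is $s$. So the grammar generates $S$, is unambiguous, and has the required brackets.

In (1) we have $Y=X_r$, so either $\beta=X_r$, which is trivial, or $\beta=r$. By hypothesis, $r$ occurs in no $s'$ and in no other member of $C$. Thus $X\overset{*}{\Rightarrow}\alpha r\gamma$ is either $X_r\overset{*}{\Rightarrow}r$ or $Z\overset{*}{\Rightarrow}s$ with $s\in S$. The conclusion of (1) is then $X_r\overset{*}{\Rightarrow}X_r$ or $Z\overset{*}{\Rightarrow}s'$, and both hold. □

## 3 The Measures and the Optimization Problem

Let $(S,B)$ be a treebank with $K$ gold brackets, and let $G$ be a UWNTS grammar with $S\subseteq L(G)$. A bracket that $G$ places in a sentence of $S$ is a *hit* if it is gold and a *miss* otherwise. With $H$ hits and $M$ misses in total, the scores of $G$ are

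$$W=H-M,\qquad R=\frac HK,\qquad F_1=\frac{2H}{K+H+M}.$$

As in the formulas for hits and misses in terms of constituents in [10, Sect. 3], full-span brackets are not counted. Counting them would add the known constant $|S|$ to $H$, $W$ and $K$ in our instances, which affects none of the hardness results.

**Definition 2 ([10]).** Given a treebank $(S,B)$, the problem *MW-UWNTS* asks for the maximum of $W$ over all UWNTS grammars $G$ with $S\subseteq L(G)$.

## 4 NP-Hardness of the Optimization

### 4.1 The W Measure for UWNTS Grammars

**Theorem 1.** *MW-UWNTS is NP-Hard, even over a two-letter alphabet.*

*Proof.* Computing the largest size of an independent set in a simple graph is NP-Hard [6]. Given a graph $(V,E)$ with $V=\{1,\dots,n\}$, build in polynomial time the treebank

$$(a\,b^u a)\,b^v a\qquad\text{for all } u\in V \text{ and all } v \text{ with } v=0 \text{ or } \{u,v\}\in E. \tag{2}$$

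We show that the maximum of $W$ is the largest size of an independent set.

For $v\in V$ let $r_v=ab^va$. This string occurs $\deg(v)+1$ times as a proper prefix, where it is gold, and $\deg(v)$ times as a proper suffix, where it is not. It occurs nowhere else. So bracketing all the occurrences of $r_v$ contributes exactly 1 to $W$.

Let $G$ be any UWNTS grammar with $S\subseteq L(G)$, and let $I$ be the set of nodes $v$ such that $G$ brackets some occurrence of $r_v$. By Lemma 1, it brackets all the occurrences of these strings in $S$. The set $I$ is independent: for an edge $\{u,v\}$ inside $I$, the brackets on $r_u$ and $r_v$ would cross at the middle $a$ of $ab^uab^va$. Every gold bracket is an occurrence of some $r_v$, so all further brackets of $G$ are misses. Hence $W\le |I|$.

Conversely, let $I$ be independent and let $C=\{r_v: v\in I\}$. No sentence of (2) has both $u$ and $v$ in $I$, so Lemma 2 applies. The grammar $G_C$ has $W=|I|$. □

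Figure 1 shows the construction for a single edge.

> (a) $(aba)a,\quad (aba)bba,\quad (abba)a,\quad (abba)ba$
>
> (b) $Z\to Xa \mid Xbba \mid abbaa \mid abbX,\qquad X\to aba$
>
> **Fig. 1.** (a) The treebank for the edge $\{1,2\}$. (b) The grammar for $I=\{1\}$, with two hits and one miss.

### 4.2 The Recall, the F₁ and UWNTS-SC Grammars

Two strings *overlap* if they can be written as $xt$ and $ty$ with $x,t,y$ non-empty. A UWNTS grammar is *strongly compatible (UWNTS-SC)* if no two strings that it brackets, equal or not, overlap [10]. The strings $r_v$ overlap themselves, so this class needs a different treebank.

We use the fact that a set of two-letter strings is free of overlaps exactly when no letter both begins one and ends one. This link with cuts is used in Jeż's recompression technique [5]. Reductions from maximum cut are also known for tokenization [7,8], and the one in [7] is built from three-node walks, which resemble our sentences.

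**Theorem 2.** *Maximizing any one of $W$, $R$ and $F_1$, over either the UWNTS or the UWNTS-SC grammars $G$ with $S\subseteq L(G)$, is NP-Hard, even if all sentences have length three.*

*Proof.* Let $\mu$ be the largest number of edges between $A$ and $V\setminus A$, over all $A\subseteq V$, in a simple graph $(V,E)$. Computing $\mu$ is NP-Hard [4]. After doubling the number of nodes by adding isolated ones, we may assume that $|V|=n=2k$ and that $\mu$ is attained with $|A|=k$. Over the alphabet $V\cup\{\#\}$, build the treebank

$$(uv)w\quad\text{for all } u,v,w\in V,\qquad\quad (uv)\#\quad\text{for all } (u,v) \text{ with } \{u,v\}\in E.$$

In the sentences of the first kind, each $uv\in V^2$ has $n$ gold and $n$ non-gold occurrences. If $\{u,v\}\in E$ it has one further occurrence, which is gold.

Given a UWNTS grammar with $S\subseteq L(G)$, let $C$ be the set of strings in $V^2$ that it brackets, and let $e$ be the number of $uv\in C$ with $\{u,v\}\in E$. By Lemma 1,

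$$H=n|C|+e,\qquad M\ge n|C|.$$

Let $A$ be the set of first letters of members of $C$. We cannot have both $uv\in C$ and $vw\in C$, since their brackets would cross in $uvw$. So every member of $C$ has its second letter outside $A$. This gives $|C|\le k^2$ and $e\le\mu$, and therefore

$$W\le\mu,\qquad H\le nk^2+\mu. \tag{3}$$

Conversely, let $A$ attain $\mu$ with $|A|=k$, and put $C=\{uv: u\in A,\ v\in V\setminus A\}$. Members of $C$ do not overlap, so a three-letter sentence contains at most one occurrence of them. The grammar $G_C$ of Lemma 2 is UWNTS-SC and attains both bounds in (3).

This grammar also maximizes $F_1=2H/(2H+K-W)$, which is non-decreasing in both $H$ and $W$ because $W\le\mu<K$. For both classes we obtain

$$\max W=\mu,\qquad \max R=\frac{nk^2+\mu}{K},\qquad \max F_1=\frac{2(nk^2+\mu)}{K+2nk^2+\mu},$$

where $K=n^3+2|E|$. Each expression is strictly increasing in $\mu$, and $\mu$ can be recovered from it in polynomial time. □

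## 5 Discussion

Both reductions rest on one cancellation. The sentences that create conflicts show each candidate constituent equally often in a gold and in a non-gold position. They therefore restrict which candidates can be chosen without changing what a choice contributes to $W$, and one extra sentence gives a candidate the value one.

Theorem 1 holds over a fixed alphabet, as is the case with POS tags, whereas the alphabet in [10] grows with the graph. Two letters are the fewest possible. Over one letter, a proper substring of length at least two has two crossing occurrences, so by Lemma 1 nothing can be bracketed. If a growing alphabet is allowed, replacing each block $b^v$ in (2) by a letter $b_v$ leaves the proof unchanged and gives a reduction of linear size, with $|V|+2|E|$ sentences of length five.

The measure $W$ was introduced in [10] because direct optimization of the F₁ appeared infeasible. Theorem 2 confirms this in the worst case. It does not rule out solving particular treebanks, as was done for $W$ and $R$ on the WSJ10 in [10].

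## References

1. Baliga, K., Xie, A., Byju, A.: Pair-merge tokenisation is hard to approximate on binary strings and strongly NP-hard on unary datasets. arXiv:2611.13568 (2026)
2. Charikar, M., Lehman, E., Liu, D., Panigrahy, R., Prabhakaran, M., Sahai, A., Shelat, A.: The smallest grammar problem. IEEE Transactions on Information Theory 51(7), 2554–2576 (2005)
3. Clark, A.: PAC-learning unambiguous NTS languages. In: ICGI 2006. LNCS (LNAI), vol. 4201, pp. 59–71. Springer (2006)
4. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoretical Computer Science 1(3), 237–267 (1976)
5. Jeż, A.: Approximation of grammar-based compression via recompression. arXiv:1301.5842 (2013)
6. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103 (1972)
7. Kastreva, V., Whittington, P., Komm, D., Pimentel, T.: Tokenisation is not in APX. arXiv:2611.34938 (2026)
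8. Kozma, L., Voderholzer, J.: Theoretical analysis of byte-pair encoding. arXiv:2411.08671 (2024)
9. Luque, F.M., Infante-Lopez, G.: Upper bounds for unsupervised parsing with Unambiguous Non-Terminally Separated grammars. In: Proceedings of CLAGI, 12th EACL, pp. 58–65 (2009)
10. Luque, F.M., Infante-Lopez, G.: Bounding the maximal parsing performance of Non-Terminally Separated grammars. In: ICGI 2010. LNCS (LNAI), vol. 6339, pp. 135–147. Springer (2010)
11. Poljak, S.: A note on stable sets and colorings of graphs. Commentationes Mathematicae Universitatis Carolinae 15(2), 307–309 (1974)
12. Storer, J.A., Szymanski, T.G.: Data compression via textual substitution. Journal of the ACM 29(4), 928–951 (1982)
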